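\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\setlist[enumerate,1]{label=\arabic*)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bbt}{\bar{\bm{t}}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Closure and identifiability of right-truncated\\
Archimax copulas with strict generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

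\begin{document}
\maketitle

\begin{abstract}
Right-truncation maps Archimedean copulas to Archimedean copulas, so the copula
of truncated Archimedean data does not reveal that truncation took place. It is
asked how far this extends to Archimax copulas. For non-comonotone Archimax
copulas with strict generators, in any dimension and without smoothness or
regular variation assumptions, all cases in which two right-truncated copulas
coincide are determined. In particular, one truncation at an unknown point
determines the stable tail dependence function up to a power transformation. A
proper truncation is Archimax again if and only if a power transform of this
function splits off a Marshall--Olkin block whose rates match the truncation
point, after the latter is reduced to the smallest point retaining the same
event. If there is no Marshall--Olkin block, then among Archimax copulas with
strict real analytic (for example, completely monotone) generators, every
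truncation determines the untruncated copula. If, in addition, the copula is
bivariate or exchangeable, the reduced truncation point is determined as well.
\end{abstract}

\noindent\textbf{Keywords}\\
Right truncation, Archimax copulas, stable tail dependence functions,
Marshall--Olkin copulas, tilted generators, identifiability.

\section{Introduction and motivation}
Juri and W\"uthrich (2002), Charpentier and Segers (2007) and Larsson and
Ne\v{s}lehov\'a (2011) investigated how an Archimedean copula changes when the
underlying random vector is conditioned to be small, with an emphasis on the
Clayton limit. Hofert (2020) fixed a general point $\bt\in(0,1]^d$ and studied
the \emph{right-truncated copula} $C_{\bt}$, the copula of
$\bm{U}\,|\,\bm{U}\le\bt$ for $\bm{U}\sim C$. By his Theorem~3.1, truncating an
Archimedean copula merely tilts its generator. Archimedean models therefore hide
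truncation. For instance, a Frank copula with parameter $\theta$ truncated at
$\bt$ is the untruncated Frank copula with parameter $\theta C(\bt)$.

The Archimax copulas of Cap\'era\`a et al.\ (2000) and Charpentier et al.\ (2014),
\begin{align}
  C(\bm{u})=C_{\psi,\ell}(\bm{u})
  =\psi\bigl(\ell(\psi^{-1}[u_1],\dots,\psi^{-1}[u_d])\bigr),\label{eq:AX}
\end{align}
combine a generator $\psi$ with a stable tail dependence function $\ell$. Hofert
(2020) treats logistic $\ell$, for which $C$ is Archimedean, and computes
$C_{\bt}$ for hierarchical logistic $\ell$ and for bivariate Marshall--Olkin
copulas. This suggests two questions that we have not seen raised. For which
$\ell$ and $\bt$ is $C_{\bt}$ Archimax again? And can truncation otherwise be
undone, in the sense that $C_{\bt}$ determines $C$ and $\bt$?

The closest earlier results concern untruncated copulas. Genest and Rivest
(1989) showed that Gumbel copulas are the only Archimedean extreme value
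copulas. Chatelain et al.\ (2020) identified the pair $(\psi,\ell)$ up to scale
and power when $1-\psi$ is regularly varying at $0$. This condition concerns the
upper corner of the unit cube, which truncation removes. Dietrich and Trutschnig
(2026) settled identifiability in the bivariate case without regular variation
and also for non-strict generators. Copulas that truncation leaves unchanged
were studied by Oakes (2005) and Charpentier and Juri (2006).

We add the following, for all $d\ge2$, strict generators and non-comonotone $C$.
Truncation points are taken to be \emph{reduced}, which does not change
$C_{\bt}$ and is automatic if $\ell$ is strictly increasing in each argument; see
Definition~\ref{def:red}.
\begin{enumerate}
\item We find all solutions of $C_{\bt}=\bar C_{\bbt}$ in two Archimax copulas and
  two truncation points, with both generators unknown; see
  Theorem~\ref{thm:main}.
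\item We characterize the truncations that are Archimax. They arise from
  Marshall--Olkin blocks and have tilted outer power generators; see
  Theorem~\ref{thm:closure}. Unless $C$ is Archimedean, the corresponding reduced
  points form a null set; see Corollary~\ref{cor:closure}.
\item For real analytic generators, we show that $C_{\bt}$ determines $C$ if
  $\ell$ has no Marshall--Olkin block, and we describe exactly what it then
  determines of $\bt$; see Theorem~\ref{thm:recover}. Bivariate, exchangeable,
  H\"usler--Reiss and hierarchical logistic models are worked out.
\end{enumerate}

These questions arise when a vector of losses is recorded only if all components
stay below given limits. With unknown continuous margins, the quantile levels
$\bt$ of the limits are unknown too, and the ranks of the data estimate
$C_{\bt}$, whereas the object of interest is $C$. The same holds for the survival
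copula of left-truncated lifetimes.

The idea of the proof is that a second Archimax representation gives $\ell$ a
second Euler identity. In the language of web geometry this is an infinitesimal
symmetry, and Cartan (1908) showed that smooth planar three-webs have few of
them. We need a version for non-smooth convex functions of $d$ variables. Its
first step uses a halving argument of the kind familiar from the associativity
equation; see Acz\'el (1966).

\section{Right-truncated Archimax copulas}\label{sec:setup}
Inequalities and powers of vectors are understood componentwise. We write
$\{x_j\}_j$ for $(x_1,\dots,x_d)$, $\bm{e}_j$ for the $j$th unit vector and
$(x;\ba_{-j})$ for the vector $\ba$ with its $j$th entry replaced by $x$.

Throughout, a \emph{generator} is a continuous, convex, strictly decreasing
bijection $\psi:[0,\infty)\to(0,1]$; so all generators are strict. A \emph{stable
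tail dependence function} is a function
\begin{align}
  \ell(\bx)=\E\bigl(\max_j x_jW_j\bigr),\quad\bx\ge\bm{0},\label{eq:W}
\end{align}
where $W_j\ge0$ and $\E W_j=1$. Equivalently, $\ell$ is homogeneous of degree one
and $\exp(-\ell)$ is a survival function with standard exponential margins; see
Segers (2012). We call $C_{\psi,\ell}$ an \emph{Archimax copula} whenever
\eqref{eq:AX} is a copula, which holds for example if $\psi$ is $d$-monotone; see
Charpentier et al.\ (2014). It is the comonotonicity copula if and only if
$\ell=\max$, and otherwise $\ell(\bm{1})>1$.

The function $\ell$ is convex and non-decreasing with $\ell(\bm{e}_j)=1$. For
$\bx>\bm{0}$, its set of subgradients $\partial\ell(\bx)$ is constant along rays,
and
\begin{align}
  \bm{p}\in[0,1]^d,\qquad\sum_{j=1}^dp_jx_j=\ell(\bx)\qquad
  \text{for all }\bm{p}\in\partial\ell(\bx).\label{eq:euler}
\end{align}
We use three standard facts; see Rockafellar (1970, Theorems~25.5 and~25.6,
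Corollary~24.5.1). The gradient $\nabla\ell$ exists almost everywhere and is
continuous on the set where it exists. The set $\partial\ell(\bx)$ is the closed
convex hull of the limits of gradients at points tending to $\bx$. And
subgradients at points near a point of differentiability are close to the
gradient there.

Different truncation points may retain the same event. The following
normalization removes this ambiguity.
\begin{definition}[Reduced truncation points]\label{def:red}
A point $\bt\in(0,1]^d$ is \emph{reduced} for $C$ if $C(u;\bt_{-j})<C(\bt)$ for all
$j$ and all $u<t_j$.
\end{definition}
For any $\bt$, let $t_j^*=\min\{u:C(u;\bt_{-j})=C(\bt)\}$. The events
$\{\bm{U}\le\bt\}$ and $\{\bm{U}\le\bt^*\}$ differ by a null set, so $\bt^*$ is
reduced, $C(\bt^*)=C(\bt)$ and $C_{\bt^*}=C_{\bt}$. The point $\bm{1}$ is always
reduced. A truncation at $\bt\neq\bm{1}$ is called \emph{proper}.

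Given $C=C_{\psi,\ell}$ and $\bt$, we always put
\begin{align*}
  a_j=\psi^{-1}[t_j],\qquad a_0=\ell(\ba),\qquad\ell_j(x)=\ell(x;\ba_{-j}),
  \qquad j=1,\dots,d.
\end{align*}
Then $C(\bt)=\psi(a_0)$, and $\bt$ is reduced if and only if $\ell_j(x)>a_0$ for
all $j$ and $x>a_j$. In this case we also call $\ba$ reduced, and by convexity
$\ell_j$ is an increasing bijection from $[a_j,\infty)$ to $[a_0,\infty)$. Barred
symbols refer to a second Archimax copula $\bar C=C_{\bar\psi,\bar\ell}$ and a
point $\bbt$.

\begin{lemma}[Reduction to a functional equation]\label{lem:fe}
Let $\bt,\bbt$ be reduced for $C,\bar C$, and let
$f_0(z)=\bar\psi^{-1}[\bar C(\bbt)\psi(z)/C(\bt)]$, $z\ge a_0$. Then
$C_{\bt}=\bar C_{\bbt}$ if and only if there are increasing bijections
$f_j:[a_j,\infty)\to[\bar a_j,\infty)$, $j=1,\dots,d$, with
\begin{align}
  \bar\ell(\{f_j(x_j)\}_j)=f_0(\ell(\bx)),\quad\bx\ge\ba.\label{eq:fe}
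\end{align}
In this case $f_0,\dots,f_d$ and their inverses are locally Lipschitz in the
interiors of their domains.
\end{lemma}
\begin{proof}
On $[\bm{0},\bt]$, the distribution function of $\bm{U}\,|\,\bm{U}\le\bt$ is
$C/C(\bt)$. Evaluating it and its margins at $\{\psi(x_j)\}_j$, Sklar's Theorem
gives
\begin{align}
  C_{\bt}\biggl(\Bigl\{\frac{\psi(\ell_j(x_j))}{C(\bt)}\Bigr\}_j\biggr)
  =\frac{\psi(\ell(\bx))}{C(\bt)},\quad\bx\ge\ba;\label{eq:Ct}
\end{align}
compare Hofert (2020, Proposition~2.5). The argument on the left runs through
$(0,1]^d$, and the barred formula has the same argument at $\bar x_j=f_j(x_j)$
for $f_j=\bar\ell_j^{-1}\circ f_0\circ\ell_j$. So $C_{\bt}=\bar C_{\bbt}$ is
equivalent to \eqref{eq:fe} for these $f_j$. Taking $\bx=(x;\ba_{-j})$ shows that
no other increasing bijections satisfy \eqref{eq:fe}. Finally, a strictly
monotone convex function on an open interval is locally Lipschitz, and so is its
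inverse.
\end{proof}

\section{Flat directions of stable tail dependence functions}
In this section we introduce the symmetries of $\ell$ that govern \eqref{eq:fe}
and compute them for several families.

\subsection{Characterization and properties}
For $\theta>0$, the \emph{power transform} of $\ell$ is
$\ell^{[\theta]}(\by)=\ell(\by^{1/\theta})^\theta$. It is homogeneous of degree
one, but need not be a stable tail dependence function.
\begin{definition}[Flat directions]
For $\theta\ge1$, let $V_\theta$ be the set of all $c=(c_0,\bc)\in\IR\times\IR^d$
such that
\begin{align*}
  \ell^{[\theta]}(\by+r\bc)=\ell^{[\theta]}(\by)+rc_0\qquad
  \text{whenever }r\in\IR,\ \by\ge\bm{0},\ \by+r\bc\ge\bm{0}.
\end{align*}
Its elements are the \emph{flat directions of order $\theta$}. The linear span of
all $V_\theta$ is denoted by $V$.
\end{definition}
The function $\ell^{[\theta]}$ is continuous, and locally Lipschitz on
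$(0,\infty)^d$. So $c\in V_\theta$ if and only if its derivative in direction
$\bc$ equals $c_0$ almost everywhere, that is
\begin{align}
  \sum_{j=1}^dc_jx_j^{1-\theta}\,\partial_j\ell(\bx)=c_0\,\ell(\bx)^{1-\theta}
  \quad\text{for almost all }\bx>\bm{0}.\label{eq:flat}
\end{align}
Thus $V_\theta$ is a linear space, on which $c_0$ is determined by $\bc$. For the
logistic function $\ell(\bx)=(\sum_jx_j^\theta)^{1/\theta}$ it is the hyperplane
$c_0=c_1+\dots+c_d$.

\begin{lemma}[Two active variables on every level set]\label{lem:two}
Let $\ell\neq\max$, $\ba\ge\bm{0}$ and $z>\ell(\ba)$. There are a point $\bx^*$
with $\ell(\bx^*)=z$, an open box $B\subseteq\{\bx:\bx>\ba\}$ containing $\bx^*$,
indices $i\neq k$ and $\gamma>0$ such that $p_i,p_k\ge\gamma$ for all
$\bm{p}\in\partial\ell(\bx)$, $\bx\in B$.
\end{lemma}
\begin{proof}
We have $\ba<z\bm{1}$ and $\ell(\ba)<z<\ell(z\bm{1})$, so the level set
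$\{\ell=z\}$ meets $\{\ba<\bx<z\bm{1}\}$. The points of differentiability form a
dense cone, so this intersection contains one of them, say $\bx^*$. By
\eqref{eq:euler}, the numbers $x_j^*\partial_j\ell(\bx^*)$ lie in $[0,z)$ and add
up to $z$. Hence two of them are positive, and any small enough box around
$\bx^*$ will do.
\end{proof}

The next result says that Euler's identity and the identities \eqref{eq:flat}
generate all identities of their kind, even on a shifted orthant.
\begin{proposition}[Euler-type identities]\label{prop:key}
Let $\ell\neq\max$.
\begin{enumerate}
\item For each $j\in\{0,\dots,d\}$, there is at most one $\theta\ge1$ for which
  $V_\theta$ contains a vector with $c_j\neq0$. We denote it by $\theta_j$, and put
  $\theta_j=1$ if there is none.
\item Let $\ba$ be reduced and let $v_j:(a_j,\infty)\to\IR$, $j=0,\dots,d$, be
  locally bounded Borel functions with
  \begin{align}
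    \sum_{j=1}^dv_j(x_j)\,\partial_j\ell(\bx)=v_0(\ell(\bx))
    \quad\text{for almost all }\bx>\ba.\label{eq:pde}
  \end{align}
  Then there are $\kappa\in\IR$ and $c\in V$ such that
  $v_j(x)=\kappa x+c_jx^{1-\theta_j}$ almost everywhere, $j=0,\dots,d$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a reduced $\ba$; for Part~1), $\ba=\bm{0}$ will do. Let $\g$ be the vector
space of all $C^\infty$ solutions $v=(v_0,\dots,v_d)$ of \eqref{eq:pde}. By the
facts in Section~\ref{sec:setup}, each $v\in\g$ satisfies
\begin{align}
  \sum_{j=1}^dp_jv_j(x_j)=v_0(\ell(\bx))\quad
  \text{for all }\bx>\ba,\ \bm{p}\in\partial\ell(\bx).\label{eq:pt}
\end{align}
Put $X_v=\sum_{j=1}^dv_j(x_j)\partial_j$. For $v,w\in\g$ we have
$X_vX_w\ell=X_v(w_0\circ\ell)=(v_0w_0')\circ\ell$ in the sense of distributions.
Subtracting the same identity with $v,w$ interchanged shows that $\g$ is closed
under the bracket $[v,w]_j=v_jw_j'-w_jv_j'$. By \eqref{eq:euler}, $\g$ contains the
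tuple $\iota$ with $\iota_j(x)=x$ for all $j$. So $\g$ is invariant under
$Dv=[v,\iota]$, which acts on components by $(Dv_j)(x)=v_j(x)-xv_j'(x)$.

\smallskip
\emph{Step 1: the components $v_0$ form a space of dimension at most $d+1$.}
Fix $z^*>a_0$ and apply Lemma~\ref{lem:two} at this level, say with
$\{i,k\}=\{1,2\}$. Let $\bx^0=(1-\delta)\bx^*$, $z_0=(1-\delta)z^*$ and
$z_1=(1+\delta)z^*$. On $B$, the function $\ell$ increases at rate at least
$\gamma$ in $x_1$ and in $x_2$. So for small $\delta>0$, the equations
$\ell(g_i(z);\bx^0_{-i})=z$ define continuous, strictly increasing functions
$g_1,g_2$ on $[z_0,z_1]$ with $g_i(z_0)=x_i^0$ such that all points
\begin{align*}
  \bx(z,z')=(g_1(z),g_2(z'),x_3^0,\dots,x_d^0),\quad z,z'\in[z_0,z_1],
\end{align*}
lie in $B$. The operation $z*z'=\ell(\bx(z,z'))$ is continuous and strictly
increasing in both arguments, and $z*z_0=z_0*z=z$.

Suppose that $v\in\g$ satisfies the $d+1$ linear conditions
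$v_1(x_1^0)=\dots=v_d(x_d^0)=v_0(z_1)=0$. We claim that $v_0=0$ on $[z_0,z_1]$. By
\eqref{eq:pt} at $\bx(z,z_0)$ and $\bx(z_0,z)$, the numbers $v_0(z)$,
$v_1(g_1(z))$ and $v_2(g_2(z))$ are all positive, all negative or all zero. Then
\eqref{eq:pt} at $\bx(z,z')$ and $\bx(z,z)$ yields
\begin{align}
  v_0(z)=v_0(z')=0\ \Longrightarrow\ v_0(z*z')=0,\qquad
  v_0(z*z)=0\ \Longrightarrow\ v_0(z)=0.\label{eq:zeros}
\end{align}
Let $Z$ be the closed set of zeros of $v_0$ in $[z_0,z_1]$; it contains $z_0$ and
$z_1$. Each $w\in Z\setminus\{z_0\}$ equals $z*z$ for some $z\in(z_0,w)$, and
$z\in Z$ by \eqref{eq:zeros}. So $Z\setminus\{z_0\}$ has no smallest element, and
$Z$ must accumulate at $z_0$. If $(w,w')$ were a component of
$[z_0,z_1]\setminus Z$, then for $z\in Z\setminus\{z_0\}$ close to $z_0$ the zero
$w*z$ would lie in $(w,w')$. This proves the claim.

Hence the restrictions of the components $v_0$, $v\in\g$, to $[z_0,z_1]$ form a
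space of dimension at most $d+1$. In particular, $v_0,Dv_0,\dots,D^{d+1}v_0$ are
linearly dependent there. So $v_0$ solves an Euler differential equation near
$z^*$ and is real analytic there. As $z^*$ was arbitrary, $v_0$ is real analytic
on $(a_0,\infty)$ and thus determined by its restriction to $[z_0,z_1]$.

\smallskip
\emph{Step 2: $\g$ has finite dimension.}
Fix $j\ge1$ and $b>a_j$. Since $\ba$ is reduced and $\ell$ is continuous, there is
an $\bx^0>\ba$ with $\ell(b;\bx^0_{-j})>\ell(a_j;\bx^0_{-j})$. Then $p_j>0$ for all
subgradients at $(x;\bx^0_{-j})$, $x\ge b$. If $v_0=0$ and $v_k(x_k^0)=0$ for all
$k\notin\{0,j\}$, which are at most $2d$ linear conditions, then \eqref{eq:pt}
gives $v_j=0$ on $[b,\infty)$. So the restrictions of the components $v_j$ to
$[b,\infty)$ form a space of dimension at most $2d$. The same bound holds on
$(a_j,\infty)$, because finitely many linearly independent functions there remain
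independent on $[b,\infty)$ for $b$ close to $a_j$.

\smallskip
\emph{Step 3: extension to the whole orthant.}
Decompose the complexification of $\g$ into the generalized eigenspaces
$\g_\theta$, $\theta\in\mathbb{C}$, of $D$. The space $\g_\theta$ consists of the
solutions of the form
\begin{align*}
  v_j(x)=x^{1-\theta}P_j(\log x),\quad j=0,\dots,d,
\end{align*}
with polynomials $P_j$, on which $\theta-D$ acts by differentiation. In
particular, $[\g_\theta,\g_\eta]\subseteq\g_{\theta+\eta}$. We use this formula to
define $v_j$ on $(0,\infty)$. By Taylor's formula for the $P_j$,
\begin{align*}
  \frac{v(r\,\cdot)}{r}=r^{-\theta}\sum_{n\ge0}\frac{(\log r)^n}{n!}(\theta-D)^nv
  \in\g_\theta\quad\text{for all }r>0.
\end{align*}
Given $\bx>\bm{0}$, choose $r$ with $\bx/r>\ba$ and apply \eqref{eq:pt} to this
tuple at $\bx/r$. It follows that $v$ satisfies \eqref{eq:pt} for all
$\bx>\bm{0}$.

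\smallskip
\emph{Step 4: the case $\Re\theta<1$.}
Let $0\neq v\in\g_\theta$, so that $v_k(x)\to0$ for $x\downarrow0$. In
\eqref{eq:pt}, fix $x_j=x$ and let the other coordinates tend to $0$. Then
$p_j\to1$ by \eqref{eq:euler}, and so $v_j(x)=v_0(x)$. With
$h(x)=v_0(x)/x=x^{-\theta}P_0(\log x)$, Equation~\eqref{eq:pt} becomes
\begin{align}
  \sum_{j=1}^d\frac{p_jx_j}{\ell(\bx)}\,h(x_j)=h(\ell(\bx)),\label{eq:conv}
\end{align}
where the left side is a convex combination. For $\bx=x\bm{1}$ we get
$h(x)=h(\ell(\bm{1})x)$. As $\ell(\bm{1})>1$, the function $h$ is bounded on
$(0,\infty)$, so $\Re\theta=0$ and $P_0$ is constant. The values of $h$ then lie on
a circle, and \eqref{eq:conv} forces $h(x_j)=h(\ell(\bx))$ whenever $p_j>0$. Thus
$h(x_i)=h(x_k)$ throughout a box as in Lemma~\ref{lem:two}, so $h$ is constant on
an interval. Therefore $\theta=0$ and $v$ is a multiple of $\iota$.

\smallskip
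\emph{Step 5: the case $\Re\theta\ge1$.}
Fix $j\in\{0,\dots,d\}$ and suppose that some $\g_\theta$ with $\Re\theta\ge1$
contains an element with $v_j\neq0$. Choose such a $\theta$ with maximal real
part. Applying a power of $\theta-D$ and scaling, we may assume
$v_j(x)=x^{1-\theta}$. If $w\in\g_\eta$ with $\Re\eta\ge1$, then
$[v,w]\in\g_{\theta+\eta}$, so $[v,w]_j=0$ by maximality. This means that $w_j$ is
a constant multiple of $x^{1-\theta}$. Taking for $w$ the complex conjugate of $v$
shows that $\theta$ is real.

So only real $\theta\ge1$ occur, each component occurs for at most one of them,
and all $P_j$ are constant. By Step~3 and \eqref{eq:flat}, the real elements of
$\g_\theta$ are exactly the tuples with $v_j(x)=c_jx^{1-\theta}$, $c\in V_\theta$.
This proves Part~1) and, together with Step~4, Part~2) for smooth $v$.

\smallskip
\emph{Step 6: non-smooth solutions.}
If $v$ solves \eqref{eq:pde}, so does $v(r\,\cdot)/r$ for all $r\ge1$. Let $\rho_n$
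be a smooth probability density supported in $[1,1+1/n]$. By Fubini's Theorem,
the smooth functions $x\mapsto\int\rho_n(r)v_j(rx)r^{-1}\,\mathrm{d}r$ form an
element of $\g$. These elements converge to $v$ in $L^1_{\mathrm{loc}}$, where the
finite-dimensional space $\g$ is closed.
\end{proof}

Let $\ell\neq\max$. By Part~1), every $c\in V$ is a sum of flat directions with
disjoint supports in $\{0,\dots,d\}$. Applying them one after the other, we see
that the maps $T_j(x)=(x^{\theta_j}+c_j)^{1/\theta_j}$ satisfy
\begin{align}
  \ell(\{T_j(x_j)\}_j)=T_0(\ell(\bx))\qquad
  \text{if }\bx\ge\bm{0}\text{ and }x_j^{\theta_j}+c_j\ge0,\ j=1,\dots,d.
  \label{eq:T}
\end{align}

Flat directions with nonnegative entries come from the shock models of Marshall
and Olkin (1967).
\begin{definition}[Marshall--Olkin blocks]\label{def:block}
Let $\theta\ge1$, $\bm{0}\neq\bc\ge\bm{0}$ and $I=\{j:c_j>0\}$. Write $\by'$ for
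$\by$ with the entries in $I$ replaced by $0$. We say that $\ell$ has a
\emph{Marshall--Olkin block of order $\theta$ with rates $\bc$} if there are
$\lambda_S\ge0$ such that
\begin{align}
  \ell^{[\theta]}(\by)=\sum_{\emptyset\neq S\subseteq I}\lambda_S
  \max_{j\in S}\frac{y_j}{c_j}+\ell^{[\theta]}(\by'),\quad\by\ge\bm{0}.
  \label{eq:block}
\end{align}
If this holds with $I=\{1,\dots,d\}$, we call $\ell$ a \emph{power
Marshall--Olkin function}.
\end{definition}
Taking $\by=\bm{e}_j$ gives $c_j=\sum_{S\ni j}\lambda_S$, so the sum in
\eqref{eq:block} is the stable tail dependence function of the Marshall--Olkin
copula with shock intensities $\lambda_S$. The logistic functions are the power
Marshall--Olkin functions in which only singletons $S$ occur.

\begin{lemma}[Nonnegative flat directions]\label{lem:block}
\leavevmode
\begin{enumerate}
\item Let $\theta\ge1$ and $\bm{0}\neq\bc\ge\bm{0}$. Then $(c_0,\bc)\in V_\theta$
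  for some $c_0$ if and only if $\ell$ has a Marshall--Olkin block of order
  $\theta$ with rates $\bc$. In this case $c_0=\ell^{[\theta]}(\bc)>0$ and
  $\ell^{[\theta]}$ is a stable tail dependence function.
\item If $(c_0,\bc)\in V_1$, then $(\ell(|\bc|),|\bc|)\in V_1$, where
  $|\bc|=\{|c_j|\}_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Clearly \eqref{eq:block} implies $(\sum_S\lambda_S,\bc)\in V_\theta$.
Conversely, let $(c_0,\bc)\in V_\theta$ and $L=\ell^{[\theta]}$. Then
$c_0=L(\bc)>0$ and $L(\bc+\varepsilon\by)=c_0+\varepsilon L(\by)$ for
$\varepsilon>0$, $\by\ge\bm{0}$. With $\bm{W}$ from \eqref{eq:W} and
$\max\emptyset=0$, put
\begin{align*}
  M_\varepsilon=\max_{j\in I}(c_j+\varepsilon y_j)^{1/\theta}W_j,\quad
  N_\varepsilon=\max_{j\notin I}(\varepsilon y_j)^{1/\theta}W_j,\quad
  A=\{j\in I:c_j^{1/\theta}W_j=M_0\}.
\end{align*}
Then
\begin{align*}
  (c_0+\varepsilon L(\by))^{1/\theta}-(c_0+\varepsilon L(\by'))^{1/\theta}
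  =\E\bigl(\max\{M_\varepsilon,N_\varepsilon\}-\max\{M_0,N_\varepsilon\}\bigr).
\end{align*}
The integrand lies between $0$ and
$M_\varepsilon-M_0\le\varepsilon M_0\max_{j\in I}y_j/c_j$. On $\{M_0>0\}$ it equals
$M_\varepsilon-M_0$ for small $\varepsilon$. Dividing by $\varepsilon$ and using
dominated convergence gives
\begin{align*}
  c_0^{1/\theta-1}\bigl(L(\by)-L(\by')\bigr)
  =\E\Bigl(M_0\max_{j\in A}\frac{y_j}{c_j}\Bigr).
\end{align*}
This is \eqref{eq:block} with $\lambda_S=c_0^{1-1/\theta}\E(M_01_{\{A=S\}})$.

For the last claim, let $k=\theta c_0^{1-1/\theta}/\varepsilon$ and let $\bm{X}$
have survival function $\exp(-k\ell)$. Given $\bm{X}^\theta>\bc$, the vector
$(\bm{X}^\theta-\bc)/\varepsilon$ has survival function
$\exp\bigl(-k((c_0+\varepsilon L)^{1/\theta}-c_0^{1/\theta})\bigr)$. For
$\varepsilon\downarrow0$ this converges to $\exp(-L)$, which is continuous with
standard exponential margins and hence a survival function.

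2) Let $\varphi(\bx)=\max_jx_jW_j$. For $\bx\ge|\bc|$, the random variable
$\varphi(\bx+\bc)+\varphi(\bx-\bc)-2\varphi(\bx)$ is nonnegative with mean zero. By
continuity, almost surely it vanishes for all $\bx\ge|\bc|$ at once. If
$W_i,W_k>0$, choose $x_iW_i=x_kW_k$ large and $x_j=|c_j|$ for $j\neq i,k$; the
expression then equals $|c_iW_i-c_kW_k|$. So almost surely $c_jW_j$, and hence
$|c_j|W_j$, takes a single value on $\{j:W_j>0\}$. Therefore
$\varphi(\by+r|\bc|)=\varphi(\by)+r\varphi(|\bc|)$ whenever
$\by,\by+r|\bc|\ge\bm{0}$. Now take expectations.
\end{proof}

\subsection{Examples}
We assume $\ell\neq\max$ in all examples.
\begin{example}[Bivariate and exchangeable functions]\label{ex:biv}
Let $d=2$, or let $\ell$ be symmetric in its arguments. Then $V\neq\{0\}$ if and
only if $\ell$ is a power Marshall--Olkin function. Sufficiency follows from
Lemma~\ref{lem:block}. For necessity, let $0\neq c\in V_\theta$ and
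$L=\ell^{[\theta]}$. If $\bc>\bm{0}$ or $-\bc>\bm{0}$, the same lemma applies. In the
remaining cases we show that $L(\by)=\sum_jy_j$, so that $\ell$ is logistic.

If $d=2$, we may assume $c_1>0\ge c_2$. Then
$L(\by)=L(0,y_2-c_2y_1/c_1)+c_0y_1/c_1=y_2+(c_0-c_2)y_1/c_1$, and $L(\bm{e}_1)=1$
gives the claim. If $\ell$ is symmetric, then $c_i\neq c_k$ for some $i,k\ge1$.
Subtracting from $c$ the flat direction with these two entries interchanged gives
$(0,\bm{e}_i-\bm{e}_k)\in V_\theta$. By symmetry this holds for all $i,k$, so
$L(\by)=L((\sum_jy_j)\bm{e}_1)=\sum_jy_j$.
\end{example}

\begin{example}[H\"usler--Reiss functions]\label{ex:HR}
Let $\bm{W}$ in \eqref{eq:W} be multivariate log-normal. Then $V=\{0\}$ in every
dimension. Indeed, let $c\in V_\theta$, $x_i=1$ and $x_k=\varepsilon$ for all
$k\neq i$. For $k\neq i$, every $\bm{p}\in\partial\ell(\bx)$ satisfies
\begin{align*}
  p_k\le\E(W_k1_{\{\varepsilon W_k\ge W_i\}})
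  \le\varepsilon^\theta\,\E(W_k^{1+\theta}W_i^{-\theta})=O(\varepsilon^\theta).
\end{align*}
Letting $\varepsilon\downarrow0$ in the subgradient form \eqref{eq:pt} of
\eqref{eq:flat} gives $c_i=c_0$ for all $i$. If $c_0\neq0$, then
$(1,\bm{1})\in V_\theta$ and so $\ell(\bm{1})=1$, which was excluded.
\end{example}

\begin{example}[Hierarchical logistic functions]\label{ex:hier}
Let $\ell(\bx)=(\sum_{s=1}^Sz_s^{\eta_0})^{1/\eta_0}$ with
$z_s=(\sum_{j=1}^{d_s}x_{sj}^{\eta_s})^{1/\eta_s}$, where $S\ge2$, $d_s\ge2$ and
$\eta_s>\eta_0\ge1$. With $\sigma_s=\sum_jc_{sj}$, we claim that
\begin{align*}
  V=\{c:c_0=\sigma_1=\dots=\sigma_S=0\}.
\end{align*}
A vector supported in sector $s$ with $\sigma_s=0$ clearly lies in $V_{\eta_s}$. By
Proposition~\ref{prop:key}, any $c\in V_\theta$ therefore vanishes in all sectors
with $\eta_s\neq\theta$. If $c\neq0$, then $\theta>\eta_0$, and \eqref{eq:flat} reads
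\begin{align*}
  \sum_{s:\,\eta_s=\theta}\sigma_sz_s^{\eta_0-\theta}
  =c_0\Bigl(\sum_{s=1}^Sz_s^{\eta_0}\Bigr)^{1-\theta/\eta_0}.
\end{align*}
The mixed derivative in $z_1,z_2$ gives $c_0=0$, and then all $\sigma_s$ vanish.
\end{example}

\section{Closure and identifiability under right-truncation}
We first solve $C_{\bt}=\bar C_{\bbt}$ in general and then answer the two
questions from the introduction. The space $V$ and the exponents $\theta_j$ always
refer to $\ell$.

\subsection{Equality of two right-truncated Archimax copulas}
\begin{theorem}[Equality of right-truncated Archimax copulas]\label{thm:main}
Let $C=C_{\psi,\ell}$ and $\bar C=C_{\bar\psi,\bar\ell}$ be $d$-dimensional
Archimax copulas with strict generators and $\ell\neq\max$, and let $\bt,\bbt$ be
reduced for $C,\bar C$. Then $C_{\bt}=\bar C_{\bbt}$ if and only if there are
$K,\beta>0$ and $c\in V$ with $a_j^{\theta_j}+c_j\ge0$, $j=1,\dots,d$, such that
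\begin{align}
  \bar\ell&=\ell^{[\beta]},\label{eq:m1}\\
  \bar a_j&=K(a_j^{\theta_j}+c_j)^{\beta/\theta_j},\quad j=1,\dots,d,\label{eq:m2}\\
  \frac{\bar\psi\bigl(K(z^{\theta_0}+c_0)^{\beta/\theta_0}\bigr)}{\bar C(\bbt)}
  &=\frac{\psi(z)}{C(\bt)},\quad z\ge a_0.\label{eq:m3}
\end{align}
\end{theorem}
\begin{proof}
If the conditions hold, then $f_0=KT_0^\beta$ by \eqref{eq:m3}, and the maps
$f_j=KT_j^\beta$ are increasing bijections from $[a_j,\infty)$ to
$[\bar a_j,\infty)$ by \eqref{eq:m2}. They satisfy \eqref{eq:fe} by \eqref{eq:T}
and \eqref{eq:m1}, so $C_{\bt}=\bar C_{\bbt}$.

Conversely, let $C_{\bt}=\bar C_{\bbt}$, take $f_0,\dots,f_d$ from
Lemma~\ref{lem:fe} and put $f(\bx)=\{f_j(x_j)\}_j$. By Lemma~\ref{lem:two} and
\eqref{eq:fe}, $\bar\ell$ is strictly increasing in two variables on an open box
$f(B)$. Hence $\bar\ell\neq\max$, and the assumptions are symmetric in $C$ and
$\bar C$.

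Preimages of null sets under $f$ are null by the Lipschitz property, and
preimages of null sets under $\ell$ are null by homogeneity. We may thus
differentiate \eqref{eq:fe} by the chain rule at almost all $\bx>\ba$, which gives
$(\partial_j\bar\ell)(f(\bx))f_j'(x_j)=f_0'(\ell(\bx))\,\partial_j\ell(\bx)$. The
derivatives $f_j'$ are locally bounded away from $0$ and $\infty$. Inserting this
into Euler's identity for $\bar\ell$ at $f(\bx)$ shows that $v_j=f_j/f_j'$ solves
\eqref{eq:pde}. By Proposition~\ref{prop:key}, there are $\kappa\in\IR$ and
$c\in V$ with
\begin{align*}
  0<(\log f_j)'(x)=\frac{x^{\theta_j-1}}{\kappa x^{\theta_j}+c_j}
  \quad\text{for almost all }x>a_j,\quad j=0,\dots,d.
\end{align*}
So $\kappa\ge0$. If $\kappa>0$, then $f_j$ grows like $x^{1/\kappa}$, and if
$\kappa=0$, it grows at least exponentially. By symmetry, $f_j^{-1}$ also grows at
least like a positive power, which rules out $\kappa=0$. Put $\beta=1/\kappa$ and
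replace $c$ by $c/\kappa$. Then $a_j^{\theta_j}+c_j\ge0$, and integration gives
$f_j=K_jT_j^\beta$ with constants $K_j>0$.

By \eqref{eq:fe} and \eqref{eq:T}, we have
$\bar\ell(\{K_jy_j^\beta\}_j)=K_0\ell(\by)^\beta$ for all $\by\ge\{T_j(a_j)\}_j$.
Both sides are continuous and homogeneous of degree $\beta$, so this holds for
all $\by\ge\bm{0}$. Taking $\by=\bm{e}_j$ gives $K_j=K_0=:K$ and hence
\eqref{eq:m1}. Finally, \eqref{eq:m2} states that $f_j(a_j)=\bar a_j$, and
\eqref{eq:m3} is the definition of $f_0$.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}
\item For $\bt=\bbt=\bm{1}$, Equation~\eqref{eq:m2} forces $c=0$. What remains is
  the known ambiguity $\bar\ell=\ell^{[\beta]}$, $\bar\psi(Kz^\beta)=\psi(z)$ of the
  Archimax representation. So \eqref{eq:m1} says that $C_{\bt}$ determines $\ell$ up
  to the same kind of transformation as $C$ does, however small $C(\bt)$ is.
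\item By \eqref{eq:Ct}, $C_{\bt}$ depends only on $\ell$, on $\ba$ and on the
  restriction of $\psi/\psi(a_0)$ to $[a_0,\infty)$. If $V=\{0\}$, the theorem shows
  that it determines these three objects up to $K$ and $\beta$. Recovering $\psi$
  on $[0,a_0)$ needs a further assumption; see Section~\ref{sec:recover}.
\end{enumerate}
\end{remark}

\subsection{Right-truncated copulas that are Archimax again}
\begin{theorem}[Closure under right-truncation]\label{thm:closure}
Let $C=C_{\psi,\ell}$ be an Archimax copula with strict generator and
$\ell\neq\max$, and let $\bt\neq\bm{1}$ be reduced. Then $C_{\bt}$ is Archimax if and
only if, for some $\theta\ge1$, $\ell$ has a Marshall--Olkin block of order $\theta$
with rates $\{\psi^{-1}[t_j]^\theta\}_j$. In this case $\theta=\theta_0$ and
\begin{align*}
  C_{\bt}=C_{\tilde\psi,\ell^{[\theta]}},\qquad
  \tilde\psi(z)=\frac{\psi((z+h)^{1/\theta})}{\psi(h^{1/\theta})},\qquad
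  h=\psi^{-1}[C(\bt)]^\theta.
\end{align*}
\end{theorem}
\begin{proof}
Let $C_{\bt}=\bar C$ be Archimax and apply Theorem~\ref{thm:main} with
$\bbt=\bm{1}$. By \eqref{eq:m2}, $-c_j=a_j^{\theta_j}\ge0$ for $j\ge1$. Write $-c$ as
a sum of nonzero flat directions of distinct orders. Their supports are disjoint,
so each has nonnegative entries with indices $j\ge1$ and, by
Lemma~\ref{lem:block}, a positive entry with index $0$. Hence there is only one
summand, and its order is $\theta=\theta_0$. So
$-c=(a_0^\theta,\ba^\theta)\in V_\theta$, and Lemma~\ref{lem:block} provides the
block.

Conversely, given such a block, Lemma~\ref{lem:block} shows that
$(h,\ba^\theta)\in V_\theta$ with $h=a_0^\theta>0$, so that $\theta=\theta_0$, and
that $\ell^{[\theta]}$ is a stable tail dependence function. For $\bx\ge\ba$ and
$\by=\bx^\theta-\ba^\theta$ we have $\ell(\bx)^\theta=\ell^{[\theta]}(\by)+h$ and
$\ell_j(x_j)^\theta=y_j+h$. So \eqref{eq:Ct} reads
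$C_{\bt}(\{\tilde\psi(y_j)\}_j)=\tilde\psi(\ell^{[\theta]}(\by))$. Finally,
$\tilde\psi$ is a decreasing convex function of an increasing concave function,
and hence a generator.
\end{proof}

Allowing a non-strict generator for $C_{\bt}$ adds no further cases. Indeed,
$C_{\bt}$ is positive on $(0,1]^d$, whereas a non-comonotone Archimax copula with
non-strict generator vanishes near the origin. The sufficiency part of the
theorem rests on the lack-of-memory property of Marshall and Olkin (1967), and
for logistic $\ell$ it is the result of Hofert (2020, Section~4.2). The main
content is necessity, which gives the following converses.

\begin{corollary}[Archimedean and extreme value truncations]\label{cor:closure}
Let $C=C_{\psi,\ell}$ be an Archimax copula with strict generator and
$\ell\neq\max$.
\begin{enumerate}
\item If $C_{\bt}$ is Archimax for a set of reduced points $\bt$ of positive
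  Lebesgue measure, or if $C_{\bt}$ is Archimedean for a single $\bt$, then $\ell$ is
  logistic and $C$ is Archimedean.
\item Let $\psi(z)=e^{-z}$, so that $C$ is an extreme value copula, and let
  $\bt\neq\bm{1}$ be reduced. Then $C_{\bt}$ is an extreme value copula if and only
  if $\ell$ has a Marshall--Olkin block of order $1$ with rates $\{-\log t_j\}_j$.
  In this case $C_{\bt}=C$.
\end{enumerate}
\end{corollary}
\begin{proof}
1) In the first case, the projection of $V_{\theta_0}$ to the last $d$ coordinates
contains the corresponding points $\ba^{\theta_0}$. They do not form a null set,
since $y\mapsto\psi(y^{1/\theta_0})$ is locally Lipschitz on $(0,\infty)$. So the
projection is $\IR^d$ and $\ell^{[\theta_0]}$ is linear. In the second case, reduce
$\bt$ and apply \eqref{eq:m1} with $\bar\ell(\by)=\sum_jy_j$.

2) If $C_{\bt}$ is an extreme value copula, take $\bar\psi=\psi$ in the proof of
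Theorem~\ref{thm:closure}. Then \eqref{eq:m3} reads
$K(z^\theta-a_0^\theta)^{\beta/\theta}=z-a_0$ with $a_0>0$. Letting $z\to\infty$
gives $\beta=1$, and letting $z\downarrow a_0$ gives $\beta=\theta$. Conversely, for
$\theta=1$ we have $\tilde\psi=\psi$ and thus $C_{\bt}=C$.
\end{proof}

Hofert (2020) remarks before his Proposition~2.9 that proper truncations of
extreme value copulas are not extreme value copulas. Part~2) gives the complete
list of non-comonotone exceptions. For $d=2$ these are the independence copula
and the Marshall--Olkin copulas $\min\{u_1^{1-\alpha_1}u_2,u_1u_2^{1-\alpha_2}\}$
with reduced truncation point on the singular curve
$t_1^{\alpha_1}=t_2^{\alpha_2}$.

\subsection{Recovering the untruncated copula}\label{sec:recover}
We now assume that the generators are real analytic on $(0,\infty)$. This covers
all completely monotone generators, and so all frailty models.

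\begin{theorem}[Undoing a right-truncation]\label{thm:recover}
In the setting of Theorem~\ref{thm:main}, let $\psi$ and $\bar\psi$ be real
analytic on $(0,\infty)$ and let $C_{\bt}=\bar C_{\bbt}$.
\begin{enumerate}
\item If $C(\bt)=\bar C(\bbt)$, then $\bar C=C$ and
  \begin{align}
    \bigl(0,\{\psi^{-1}[\bar t_j]^{\theta_j}-\psi^{-1}[t_j]^{\theta_j}\}_j\bigr)
    \in V.\label{eq:fiber}
  \end{align}
\item If $C(\bt)\neq\bar C(\bbt)$, then one of $C,\bar C$ is a proper
  right-truncation of the other, and both $\ell$ and $\bar\ell$ have a
  Marshall--Olkin block.
\end{enumerate}
Conversely, $\bar C=C$ and \eqref{eq:fiber} imply $C_{\bt}=\bar C_{\bbt}$. So if
$\ell$ has no Marshall--Olkin block, these two conditions are necessary and
sufficient.
\end{theorem}
\begin{proof}
Let $q=\bar C(\bbt)/C(\bt)$ and $z_*=\max\{-c_0,0\}^{1/\theta_0}$, with $K,\beta,c$
from Theorem~\ref{thm:main}. By analytic continuation and continuity,
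\eqref{eq:m3} extends to
\begin{align}
  \bar\psi\bigl(K(z^{\theta_0}+c_0)^{\beta/\theta_0}\bigr)=q\,\psi(z),
  \quad z\ge z_*.\label{eq:cont}
\end{align}
Evaluating at $z_*$ shows that $q>1$, $q=1$ or $q<1$ according as $c_0<0$, $c_0=0$
or $c_0>0$.

1) Here $c_0=0$ and $\bar\psi(Kz^\beta)=\psi(z)$ for all $z\ge0$. With \eqref{eq:m1}
this gives $\bar C=C$, and \eqref{eq:m2} becomes
$\psi^{-1}[\bar t_j]^{\theta_j}=a_j^{\theta_j}+c_j$.

2) By symmetry we may assume $q<1$, so $c_0>0$. Then \eqref{eq:cont} implies
$1-\psi(z)=O(z^{\theta_0})$ for $z\downarrow0$, whereas convexity gives
$1-\psi(z)\ge z(1-\psi(1))$ for $z\le1$. Hence $\theta_0=1$ and, as $c_0\neq0$, we
have $V_1\neq\{0\}$. By Lemma~\ref{lem:block} and scaling, there is a nonzero
$\bm{b}\ge\bm{0}$ with $(c_0,\bm{b})\in V_1$, and $\ell$ has a Marshall--Olkin block.
By \eqref{eq:m1},
\begin{align*}
  \bar\ell(\{K(x_j+b_j)^\beta\}_j)=K(\ell(\bx)+c_0)^\beta,\quad\bx\ge\bm{0}.
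\end{align*}
This shows that $\bm{s}=\{\bar\psi(Kb_j^\beta)\}_j$ is reduced for $\bar C$, with
$\bar C(\bm{s})=\bar\psi(Kc_0^\beta)=q$. By \eqref{eq:cont}, the last display is
\eqref{eq:fe} for the truncation points $\bm{1}$ and $\bm{s}$. So
$C=\bar C_{\bm{s}}$, and $\bar\ell$ has a Marshall--Olkin block by
Theorem~\ref{thm:closure}.

The converse is Theorem~\ref{thm:main} with $(\bar\psi,\bar\ell)=(\psi,\ell)$ and
$K=\beta=1$; note that \eqref{eq:fiber} implies $C(\bbt)=C(\bt)$ by \eqref{eq:T}.
\end{proof}

Case~2) does occur whenever $\ell$ has a Marshall--Olkin block: take $\bt$ as in
Theorem~\ref{thm:closure}, $\bar C=C_{\bt}$ and $\bbt=\bm{1}$.

\begin{corollary}[Identifiable families]\label{cor:fam}
Let $C=C_{\psi,\ell}$ and $\bar C$ be Archimax copulas with strict real analytic
generators and $\ell\neq\max$, and let $\bt,\bbt$ be reduced for $C,\bar C$.
\begin{enumerate}
\item Let $\ell$ be bivariate or symmetric and not a power Marshall--Olkin
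  function, or let $\ell$ be a H\"usler--Reiss function of any dimension. Then
  $C_{\bt}=\bar C_{\bbt}$ if and only if $\bar C=C$ and $\bbt=\bt$.
\item Let $\ell$ be as in Example~\ref{ex:hier} and let $C^{(s)}$ be the margin of
  $C$ in sector $s$. Then $C_{\bt}=\bar C_{\bbt}$ if and only if $\bar C=C$ and
  $C^{(s)}(\bbt_s)=C^{(s)}(\bt_s)$ for $s=1,\dots,S$.
\end{enumerate}
\end{corollary}
\begin{proof}
The spaces $V$ were computed in Examples~\ref{ex:biv}--\ref{ex:hier}. In each case
$c_0=0$ on $V$, so there is no Marshall--Olkin block by Lemma~\ref{lem:block}.
Condition \eqref{eq:fiber} is the stated condition on $\bbt$.
\end{proof}

The function in \eqref{eq:block} with $I=\{1,\dots,d\}$ is not differentiable at
$\bc$ unless only singletons $S$ occur. So Part~1) applies to every bivariate or
symmetric $\ell$ that is differentiable on $(0,\infty)^d$ and not logistic, for
example to the Galambos family. The competing function $\bar\ell$ is not assumed
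to belong to any particular family.

\section{Conclusion}
For non-comonotone Archimax copulas with strict generators, we determined when
two right-truncated copulas coincide; see Theorem~\ref{thm:main}. The closure of
the Archimedean class under truncation turned out to be exceptional, as a proper
truncation can be Archimax only in the presence of a Marshall--Olkin block; see
Theorem~\ref{thm:closure}. Without such a block, and among real analytic
generators, any single truncation determines the original copula, and it
determines the reduced truncation point up to flat directions; see
Theorem~\ref{thm:recover}.

Two problems are left open. For a non-strict generator, $C_{\bt}$ involves $\ell$
only on a bounded set, which may lie in a narrow cone, so a local version of our
results would be needed. And our results concern identifiability, not estimation.
Since $C$ is recovered by analytic continuation, it would be of interest to know
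at which rates $\ell$, $\psi$ and $\bt$ can be estimated from the ranks of a
truncated sample.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\small
\item Acz\'el, J. (1966). \emph{Lectures on Functional Equations and Their
  Applications}. Academic Press.
\item Cap\'era\`a, P., Foug\`eres, A.-L. and Genest, C. (2000). Bivariate
  distributions with given extreme value attractor. \emph{Journal of Multivariate
  Analysis}, 72, 30--49.
\item Cartan, \'E. (1908). Les sous-groupes des groupes continus de
  transformations. \emph{Annales scientifiques de l'\'Ecole Normale Sup\'erieure},
  25, 57--194.
\item Charpentier, A., Foug\`eres, A.-L., Genest, C. and Ne\v{s}lehov\'a, J.~G.
  (2014). Multivariate Archimax copulas. \emph{Journal of Multivariate Analysis},
  126, 118--136.
\item Charpentier, A. and Juri, A. (2006). Limiting dependence structures for tail
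  events, with applications to credit derivatives. \emph{Journal of Applied
  Probability}, 43, 563--586.
\item Charpentier, A. and Segers, J. (2007). Lower tail dependence for Archimedean
  copulas: Characterizations and pitfalls. \emph{Insurance: Mathematics and
  Economics}, 40, 525--532.
\item Chatelain, S., Foug\`eres, A.-L. and Ne\v{s}lehov\'a, J.~G. (2020). Inference
  for Archimax copulas. \emph{The Annals of Statistics}, 48, 1025--1051.
\item Dietrich, N. and Trutschnig, W. (2026). Identifiability, convergence and
  nonparametric estimation of bivariate Archimax copulas. arXiv:2607.19087.
\item Genest, C. and Rivest, L.-P. (1989). A characterization of Gumbel's family of
  extreme value distributions. \emph{Statistics \& Probability Letters}, 8,
  207--211.
\item Hofert, M. (2020). Right-truncated Archimedean and related copulas.
  arXiv:2006.10107.
\item Juri, A. and W\"uthrich, M.~V. (2002). Copula convergence theorems for tail
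  events. \emph{Insurance: Mathematics and Economics}, 30, 405--420.
\item Larsson, M. and Ne\v{s}lehov\'a, J. (2011). Extremal behavior of Archimedean
  copulas. \emph{Advances in Applied Probability}, 43, 195--216.
\item Marshall, A.~W. and Olkin, I. (1967). A multivariate exponential
  distribution. \emph{Journal of the American Statistical Association}, 62, 30--44.
\item Oakes, D. (2005). On the preservation of copula structure under truncation.
  \emph{The Canadian Journal of Statistics}, 33, 465--468.
\item Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item Segers, J. (2012). Max-stable models for multivariate extremes.
  \emph{REVSTAT}, 10, 61--82.
\end{list}
\end{document}
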